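# Continuous Kernel Graph Convolution in Linear Time, and Higher-Order Graph Networks in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Global graph convolutions with nonlinear kernels process all $N^2$ pairs of nodes, and networks of order $k$ process all $N^k$ tuples. We show that approximate evaluation requires neither cost. First, we prove a convolution theorem for CKGConv: its output is exactly the expectation of a nodewise function of polynomially filtered Cauchy noise. The variance is bounded independently of the graph, so all outputs can be estimated to accuracy $\varepsilon$ in time $O((N+|E|)/\varepsilon^2)$. Second, we prove that fixed networks of every order can be evaluated at all nodes in time $(N+|E|)\,\mathrm{poly}(\log N/\varepsilon)$. The error is $\varepsilon$ times an explicit magnitude bound, which is constant for normalized networks. Both algorithms are message-passing networks with random features, and neither assumes bounded degree. Finally, the exponent in $\varepsilon^{-2}$ is optimal for message passing, and applying a softmax to the kernel restores essentially quadratic cost under the Strong Exponential Time Hypothesis.

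## 1. Introduction

In the competition between convolution and attention, convolution has one advantage that does not depend on benchmarks. On a sequence or a grid, the fast Fourier transform applies any global kernel in near-linear time.

On graphs, this advantage appeared to be lost. Ma et al. (2024) introduced *Continuous Kernel Graph Convolution* (CKGConv), whose kernel is a multi-layer perceptron (MLP) applied to random walk probabilities. They showed that it matches the distinguishing power of graph transformers, and that the nonlinearity of the kernel matters empirically. The limitation they identify is that it also has the transformers' quadratic cost. Their sparse implementation helps only when short walks reach few nodes, which already fails on a star. Networks higher in the Weisfeiler–Lehman (WL) hierarchy are more expensive still.

One output of a CKGConv layer is easy to compute in linear time. Computing all $N$ outputs faces three obstacles:

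1. Kernel values can be of order $N$, so uniform sampling misses important nodes.
2. A random walk finds an important node, but does not reveal the probability of reaching it, which is the kernel's input.
3. The nonlinearity does not commute with fast matrix–vector products.

We overcome these by applying the nonlinearity to random superpositions of nodes and cancelling the interference in expectation. The method relies on two design choices of Ma et al.: rescaling probabilities by $N$, and averaging over the support.

This paper makes three contributions:

- We prove an *exact convolution theorem* for CKGConv (Theorem 3.2). Consequently, one message-passing network of fixed size approximates a given deep CKGConv network on all graphs (Proposition 3.3).
- We prove that *networks of every order can be approximated in near-linear time* (Theorem 3.4). The order affects only the power of $\log N/\varepsilon$.
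- We prove *lower bounds* that separate continuous kernels from softmax attention and show that the cost of accuracy is nearly optimal for message passing (Propositions 4.3 and 4.4).

## 2. Related Work

**Fast Graph Kernels.** Graph random features give linear-time attention with masks that are power series of a weighted adjacency matrix (Reid et al., 2025). Such masks are linear in the walk weights. Fast field integrators handle nonlinear functions of distances on trees and other structured graphs (Choromanski et al., 2023; 2024). To our knowledge, no near-linear guarantee was known for MLP kernels of random walk probabilities on arbitrary graphs.

**Message Passing with Random Features.** Random features make message-passing neural networks (MPNNs) universal at a fixed graph size (Abboud et al., 2021). PEARL averages an MPNN over random inputs with a size-independent number of samples, while its exact node-marking variant needs $N$ passes (Kanatsoulis et al., 2025). Nerem et al. (2026) show that uniformly Lipschitz MPNNs with compactly supported random features are not universal across sizes. We start from a given expensive network and bound the cost of reproducing its outputs.

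**Higher-Order Graph Neural Networks.** Tensor networks reach higher levels of the WL hierarchy (Maron et al., 2019a;b). Sparse variants aggregate locally but still store tuple features (Morris et al., 2020). Our description of architectures by tensor operations follows the approach of Geerts and Reutter (2022).

**Sketching.** Cauchy projections for the $\ell_1$ norm are due to Indyk (2006), and Li et al. (2007) give unbiased estimators. Pettie and Wang (2024) treat many multivariate functions through Lévy exponents. Our identity covers every even, homogeneous Lipschitz function with three projections, no bias, and dimension-free variance. Our second algorithm uses geometric subsampling (Indyk and Woodruff, 2005) and differences resembling those of antithetic multilevel Monte Carlo (Giles, 2015). Sketching a tensor one index at a time comes from independence testing (Braverman and Ostrovsky, 2010; Li et al., 2021b). Those works estimate a distance for one tensor. We establish a guarantee that survives repeated nonlinearities, products and transpositions.

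**Lower Bounds.** Conditional quadratic lower bounds are known for attention (Alman and Song, 2023) and entrywise transformed matrices (Sarlos et al., 2023). We adapt the orthogonal-vectors graph of Roditty and Vassilevska Williams (2013), the bit gadget of Abboud et al. (2016), and the communication viewpoint of Loukas (2020). The Fourier argument in Proposition 4.4 adapts Li et al. (2021a).

## 3. Methodology

### 3.1. Preliminary: Continuous Kernels and Their Perspectives

Let $G=(V,E)$ be a simple undirected graph with $N\ge2$ nodes, adjacency matrix $A$ and degrees $d_i$. Let $M_{ij}=A_{ij}/d_i$, with a zero row at each isolated node. The rescaled pseudo-coordinates and the globally supported convolution of Ma et al. (2024) are

$$
P_{ij}=N\,[I,M,\dots,M^{K-1}]_{ij}\in\mathbb R^K,\qquad
(x\star\psi)(i)=\frac1N\sum_{j\in V}x_j\,\psi(P_{ij}).
$$

We omit the additive bias, write $P^{(k)}_{ij}=N(M^k)_{ij}$, and use $|\cdot|$ for the Euclidean norm.

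The *perspective* of $\psi$ is $\bar\psi(t,p)=t\,\psi(p/t)$ for $t>0$. We call $\psi$ **$\Lambda$-admissible** if $\bar\psi$ is $\Lambda$-Lipschitz. In that case $\bar\psi$ extends continuously to $t=0$.

**Proposition 3.1.** *Every network built from affine maps, residual connections, and ReLU, GELU or tanh activations is admissible.*

See Appendix A.1 for the proof. BatchNorm is affine at inference, so this covers the kernels of Ma et al. for all values of their weights.

Our algorithms are *randomized MPNNs with a virtual node*. Nodes receive random features. In each round, a node receives a sum of messages from its neighbors and a sum of messages from all nodes, and updates its state. Running times count real arithmetic operations, random draws, and evaluations of the fixed nonlinearities.

### 3.2. A Convolution Theorem for Graphs

Let $x\ge0$ be a signal, and let $\xi\in\mathbb R^V$ have independent standard Cauchy entries. Put $u=x\odot\xi$ and

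$$
Z_i=\Big(\frac1N\sum_j u_j,\ u_i,\ (Mu)_i,\ \dots,\ (M^{K-1}u)_i\Big)\in\mathbb R^{K+1}. \tag{1}
$$

Computing all $Z_i$ takes $K-1$ rounds of neighbor averaging and one global average. Define $\Psi(z)=\bar\psi(|z_0|,|z_1|,\dots,|z_K|)$. For any function $F$, write

$$
\begin{aligned}
\Delta F(a,b,c)={}&F(a+b+c)-F(a+b)-F(a+c)-F(b+c)\\&+F(a)+F(b)+F(c).
\end{aligned}
$$

From three independent copies of (1), form

$$
Y_i[x]=\frac{\pi}{6\ln(4/3)}\;\Delta\Psi(Z_i,Z_i',Z_i'').
$$

For a signed signal, set $Y_i[x]=Y_i[x^+]-Y_i[x^-]$.

**Theorem 3.2.** *For every $\Lambda$-admissible kernel, every graph, every signal $x$ and every node $i$,*

$$
\mathbb E\,Y_i[x]=(x\star\psi)(i),\qquad
\big(\mathbb E\,Y_i[x]^2\big)^{1/2}\le26\,(K+1)\,\Lambda\,\|x\|_\infty .
$$

*One sample of the whole vector $Y[x]$ costs $O(K(N+|E|))$ operations and $14N$ kernel evaluations.*

Appendix A.2 contains the proof. For a fixed kernel and $\|x\|_\infty\le1$, averaging $O(\varepsilon^{-2})$ samples gives root-mean-square (RMS) error $\varepsilon$ at every node. No pairwise encoding is ever formed.

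The seven terms of $\Delta\Psi$ generally have no expectation individually. Their combination is controlled by the smallest of three Cauchy vectors, which has a finite second moment.

### 3.3. Deep Networks

Consider a network with $L$ depthwise convolution layers,

$$
x_i^{(\ell+1)}=g_{\ell,i}\big(x_i^{(\ell)},\,(x^{(\ell)}\star\psi_\ell)(i)\big),
$$

in which every channel of every kernel is $\Lambda$-admissible. Assume

$$
|g_{\ell,i}(0,0)|\le\beta,\qquad |g_{\ell,i}(a,b)-g_{\ell,i}(a',b')|\le\gamma\,(|a-a'|+|b-b'|).
$$

These maps include channel mixing, degree scalers, residual connections and feed-forward blocks. With $\rho=(K+1)\Lambda$, the activations are bounded by

$$
H_0=\max_i|x_i^{(0)}|,\qquad H_{\ell+1}=\beta+\gamma(1+\rho)H_\ell .
$$

**Proposition 3.3.** *Let $0<\varepsilon\le1$. Replace each convolution by the average of $R=\lceil(52L/\varepsilon)^2\rceil$ samples from Theorem 3.2, using fresh noise in each layer. On every graph, the resulting features satisfy*

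$$
\max_i\big(\mathbb E\,|\hat x_i^{(L)}-x_i^{(L)}|^2\big)^{1/2}\le\varepsilon H_L .
$$

*For $d$ channels, this is a randomized MPNN with a virtual node, of depth $O(LK)$ and message width $O(dR)$.*

Appendix A.3 gives the proof and also treats edge attributes and the absolute encodings $P_{ii}$. Degree scalers and rescaled absolute encodings can make $H_L$ depend on the graph. They do not make $R$ depend on it.

### 3.4. Theory: Networks of Every Order Run in Near-Linear Time

CKGConv applies one nonlinear kernel to fixed pair features. Higher-order networks repeatedly update, transpose and multiply learned features of pairs or tuples.

A *tensor of order* $r\ge1$ is a function $V^r\to\mathbb R$. A **program** is a fixed finite sequence of the following operations. Each tensor $T$ comes with a *majorant* $W\ge|T|$.

| Operation | Result | Majorant |
|---|---|---|
| Input | A vector, the all-ones matrix, or a matrix supported on the edges and diagonal | Its entrywise absolute value |
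| Rearrange | Permute indices, or average over one index if $r\ge2$ | The same operation on $W$ |
| Glue | $T(\mathbf a,c)\,T'(c,\mathbf b)$, sharing only the single index $c$ | $W(\mathbf a,c)\,W'(c,\mathbf b)$ |
| Mask | $T(i_1,\dots,i_r)\,\mathbf 1\{i_1=i_2\}$ | $W$, unchanged |
| Apply | $f(T_1,\dots,T_d)$ entrywise, with $f$ positively homogeneous of degree one and $\Lambda$-Lipschitz for $\ell_1$ | $\Lambda(W_1+\dots+W_d)$ |

Every admissible MLP is allowed: take $f(t,p)=\bar\psi(|t|,p)$ and let $t$ be the all-ones tensor. Broadcasting is gluing with the all-ones matrix. Gluing followed by averaging gives the normalized matrix product $\frac1N TT'$.

**Theorem 3.4.** *Fix a program with output $y\in\mathbb R^V$ and majorant $w$. There is a constant $C$, depending only on the program, with the following property. For every graph, all inputs and $0<\varepsilon\le\frac12$, a randomized algorithm runs in time*

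$$
O\big((N+|E|)\,(\log N/\varepsilon)^{C}\big)
$$

*and, with probability at least $1-1/N$, returns $\hat y$ with $|\hat y_i-y_i|\le\varepsilon w_i$ for all $i$. The algorithm is a randomized MPNN with a virtual node, of constant depth and width $O((\log N/\varepsilon)^C)$.*

*Suppose also that the inputs are normalized: the vectors are bounded, and the absolute values of the matrices have bounded row and column means. Then $\max_iw_i$ is bounded independently of the graph.*

The proof is in Appendix A.5, using a lemma from Appendix A.4.

For example, initialize features of $k$-tuples $\mathbf i$ by an MLP of the attributes $x_{i_a}$ and the coordinates $P_{i_ai_b}$, $a\ne b$. Update them by

$$
T'(\mathbf i)=\mathrm{MLP}\Big(T(\mathbf i),\ \Big(\tfrac1N\sum_jT(\mathbf i[a\leftarrow j])\Big)_{a\le k},\ \Big(\sum_jM_{i_aj}\,T(\mathbf i[a\leftarrow j])\Big)_{a\le k}\Big),
$$

and finally average over all indices but the first. This is a program. It is an order-$k$ network with global and local aggregation, as in Morris et al. (2020), using means. Its inputs determine equality and adjacency through $\min(1,P^{(0)})$ and $\min(1,P^{(1)})$.

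The input $NM$ is normalized on regular graphs. If one uses the symmetric weights $A_{ij}/\max(d_i,d_j)$ in place of $M_{ij}$, it is normalized on every graph. With bounded attributes, the network is then evaluated to additive error $\varepsilon$ in near-linear time, for every fixed $k$.

The networks of Maron et al. (2019a;b) with linear equivariant layers or matrix products are programs as well. Each unnormalized sum is $N$ times an average, and the majorant records that factor.

The restriction on gluing is necessary. If two indices could be shared under the same majorant rule, the normalized number of $k$-cliques at a node would be its own majorant. The theorem would then give a randomized fixed-parameter algorithm for Clique, contradicting the randomized Exponential Time Hypothesis.

## 4. Relationship with Previous Work

### 4.1. Polynomial Spectral GNNs

Ma et al. (2024) recover polynomial spectral filters from linear kernels. Theorem 3.2 represents nonlinear kernels by polynomial filters of noise, followed by a nodewise function. A converse also holds.

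**Proposition 4.1.** *Let $\varphi:\mathbb R^{K+1}\to\mathbb R$ be bounded and continuous, and let $\varepsilon>0$. There are finitely many admissible kernels $\psi_a$ and real numbers $\alpha_a$ such that, for all graphs, all $x\in[0,1]^V$ and all nodes $i$,*

$$
\Big|\,\mathbb E\,\varphi(Z_i)-\sum_a\alpha_a\,e^{-(x\star\psi_a)(i)}\Big|\le\varepsilon .
$$

See Appendix A.6.

### 4.2. Node-Marking Networks

Node-marking networks run a base network once for each marked node. Let $\Phi_i(U)$ be the base network's output at $i$ when the set $U$ is marked.

**Proposition 4.2.** *Suppose $|\Phi_i(U\cup\{j\})-\Phi_i(U)|\le w_{ij}$ for all $U,i,j$, and $\sum_jw_{ij}\le S$ for all $i$. Then $O(\varepsilon^{-2}\log^2N)$ forward passes give, at every node, an unbiased estimate of $\sum_j\Phi_i(\{j\})$ with RMS error at most $\varepsilon S$.*

See Appendix A.4. The bound concerns the sum over all $N$ markings, rather than their average. For mean aggregation and Lipschitz updates, induction on the layers gives a valid $w$ that is a fixed polynomial in $M$ with nonnegative coefficients. Hence $S$ is independent of the graph.

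### 4.3. Graph Transformers

CKGConv and graph transformers agree in distinguishing power, but differ in the cost of approximation. Consider the softmax variant studied by Ma et al., with a linear kernel:

$$
y_i=\frac{\sum_jx_j\exp(P^{(2)}_{ij})}{\sum_j\exp(P^{(2)}_{ij})}. \tag{2}
$$

This is also an attention head with a relative positional bias and zero queries.

In the lower bounds, SETH denotes the randomized Strong Exponential Time Hypothesis. MPNNs may use identifiers, shared randomness and arbitrary local computation. Messages consist of fixed-point scalars with at least $\log_2N$ bits. The *capacity* is the total message length in bits, summed over rounds.

**Proposition 4.3.** *Consider estimating (2) at all nodes, each to error $1/6$ with probability $2/3$, for $x\in\{0,1\}^V$ and $|E|=O(N)$. Under SETH, this is impossible in time $O(N^{2-\delta})$ for any $\delta>0$. Unconditionally, a randomized MPNN with a virtual node needs capacity $\Omega(N/\log^4N)$.*

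See Appendix A.7. Input dependence alone does not cause this hardness. Suppose $\psi\ge0$ is admissible and $\varphi$ is Lipschitz with compact support, hence admissible. With $u=\psi(P_{ij})$, we have $\varphi(x_i,x_j)\,u=\bar\varphi(u,ux_i,ux_j)$. Such dynamic kernels are therefore programs.

### 4.4. The Limits of Message Passing and of Exact Evaluation

**Proposition 4.4.** *Let $\psi(P)=\mathrm{ReLU}(P^{(2)}-3)$ and $\|x\|_\infty\le1$.*

*(a) Under SETH, no algorithm with running time $O(N^{2-\delta})$, $\delta>0$, computes $x\star\psi$ to entrywise error $1/(N\log^2N)$ on all graphs with $O(N\log N)$ edges.*

*(b) A randomized MPNN with a virtual node that has RMS error at most $\varepsilon$ at every node of every graph needs capacity $\Omega(\varepsilon^{-2}/\log^7(1/\varepsilon))$ on some graph with at most $\varepsilon^{-2}$ nodes.*

See Appendix A.8. Part (b) matches Theorem 3.2 up to logarithmic factors. Indeed, except with probability $\varepsilon^2$, all noise values are at most $\mathrm{poly}(N/\varepsilon)$. Since $\Psi$ is Lipschitz, $O(\log(N/\varepsilon))$ bits per scalar suffice, with the final output clipped to its known range.

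## 5. Limitations

Our errors are measured against worst-case magnitude bounds, which may be much larger than the activations of a trained model. The exponent $C$ grows with the depth and order of the program. The theorems do not give a fast exact WL test, because separating all distinguishable graphs can require accuracy that increases with $N$. The algorithms concern inference, and their outputs are equivariant in distribution. We report no experiments, and on small graphs direct evaluation is likely to be faster.

## 6. Conclusion

Continuous kernel graph convolution retains the computational advantage that Euclidean convolution has over attention. Its outputs can be estimated without bias in linear time on every graph. More generally, normalized Lipschitz networks of any fixed order can be approximated by message passing of polylogarithmic width. It remains open whether the dependence on accuracy can be reduced to $\varepsilon^{-2}$, up to logarithms, for all programs.

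## A. Theory and Proof

### A.1. MLP Kernels Are Admissible

*Proof of Proposition 3.1.* At $q=p/t$, the derivatives of the perspective are

$$
\nabla_p\bar\psi=\nabla\psi(q),\qquad \partial_t\bar\psi=\psi(q)-q\cdot\nabla\psi(q).
$$

Both are bounded for affine maps and tanh. For GELU, the first is bounded and the second equals $-q^2e^{-q^2/2}/\sqrt{2\pi}$. The perspective of ReLU is $\mathrm{ReLU}(p)$. Sums and concatenations preserve admissibility. So do compositions, because the perspective of $\varphi\circ\psi$ is $\bar\varphi(t,\bar\psi(t,p))$. ∎

### A.2. The Convolution Theorem

**Lemma A.1.** *Let $F:\mathbb R^m\to\mathbb R$ be $\Lambda$-Lipschitz and satisfy $F(\lambda z)=|\lambda|F(z)$ for all real $\lambda$. Let $v_1,\dots,v_N\in\mathbb R^m$ and $S=\sum_j|v_j|$. Let $Z,Z',Z''$ be independent copies of $\sum_j\xi_jv_j$, where the $\xi_j$ are independent standard Cauchy variables. Then*

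$$
\mathbb E\,\Delta F(Z,Z',Z'')=\frac{6\ln(4/3)}{\pi}\sum_jF(v_j),\qquad
\mathbb E\,\Delta F(Z,Z',Z'')^2\le192\,\Lambda^2S^2 .
$$

*Proof.* Discard the zero vectors and assume $S>0$.

**Step 1: the second moment.** Let $g$ be a standard Gaussian vector independent of $Z$. Computing $\mathbb E\,e^{\mathrm is\langle g,Z\rangle}$ in both orders gives, for $s>0$,

$$
\mathbb E\big[1-e^{-s^2|Z|^2/2}\big]=\mathbb E\big[1-e^{-s\sum_j|\langle g,v_j\rangle|}\big]\le s\sqrt{2/\pi}\,S .
$$

Taking $s=2/t$ yields

$$
\Pr(|Z|>t)\le\frac{2\sqrt{2/\pi}}{1-e^{-2}}\cdot\frac St\le\frac{2S}{t}. \tag{3}
$$

Thus $\mu=\min(|Z|,|Z'|,|Z''|)$ satisfies

$$
\mathbb E\mu^2\le\int_0^\infty2t\min\{1,(2S/t)^3\}\,dt=12S^2 .
$$

Since $F(0)=0$, the expression $\Delta F(a,b,c)$ is a signed sum of four differences $F(z+a)-F(z)$, with $z\in\{0,b,c,b+c\}$. By symmetry in the three arguments,

$$
|\Delta F(Z,Z',Z'')|\le4\Lambda\mu. \tag{4}
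$$

This proves the second moment bound.

**Step 2: the tail.** Put $a(t)=\mathbb E[F(Z/|Z|)\,\mathbf 1\{|Z|>t\}]$. We verify the classical tail formula

$$
t\,a(t)\longrightarrow\theta:=\frac2\pi\sum_jF(v_j)\qquad(t\to\infty). \tag{5}
$$

The vectors $v_j$ are fixed in this limit. Let $s=t^{2/3}$, and recall that $\Pr(|\xi_j|>u)\sim2/(\pi u)$. The probability that at least two of the $|\xi_j|$ exceed $s$ is $O(t^{-4/3})$. If none exceeds $s$, then $|Z|\le sS<t$ for large $t$.

On the event $E_j$ that only $|\xi_j|$ exceeds $s$, we have $|Z-\xi_jv_j|\le sS=o(t)$. Hence

$$
\Pr(E_j,\ |Z|>t)\sim\frac{2|v_j|}{\pi t}.
$$

On this last event, $Z/|Z|=\pm v_j/|v_j|+o(1)$ uniformly, so $F(Z/|Z|)=F(v_j)/|v_j|+o(1)$. Summing over $j$ proves (5).

**Step 3: the expectation.** Let $\Pi_T$ be the projection onto the Euclidean ball of radius $T$, and let $F_T=F\circ\Pi_T$. This function is bounded, is $\Lambda$-Lipschitz, and vanishes at zero. It therefore satisfies (4), and dominated convergence gives $\mathbb E\,\Delta F=\lim_{T\to\infty}\mathbb E\,\Delta F_T$.

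By homogeneity and Fubini's theorem,

$$
J(T):=\mathbb E\,F_T(Z)=\int_0^Ta(t)\,dt .
$$

By (5), $J(T)-J(T/k)\to\theta\ln k$. A sum of $k$ independent copies of $Z$ has the law of $kZ$, and $F_T(kz)=kF_{T/k}(z)$. Consequently,

$$
\mathbb E\,\Delta F_T=3J(T/3)-6J(T/2)+3J(T)\longrightarrow\theta\,(6\ln2-3\ln3)=3\theta\ln(4/3).\qquad∎
$$

*Proof of Theorem 3.2.* The function $\Psi$ is $\Lambda$-Lipschitz and satisfies $\Psi(\lambda z)=|\lambda|\Psi(z)$. Put $v_{ij}=\frac1N(1,P_{ij})$. Its coordinates are nonnegative, and each sums over $j$ to at most one. Therefore

$$
\Psi(v_{ij})=\frac1N\psi(P_{ij}),\qquad\sum_j|v_{ij}|\le K+1. \tag{6}
$$

For $x\ge0$, we have $Z_i=\sum_j\xi_jx_jv_{ij}$. Lemma A.1, applied to the vectors $x_jv_{ij}$, gives

$$
\mathbb E\,Y_i[x]=\sum_jx_j\Psi(v_{ij})=(x\star\psi)(i).
$$

Since $\pi\sqrt{192}/(6\ln(4/3))<26$, it also gives

$$
\big(\mathbb E\,Y_i[x]^2\big)^{1/2}\le26\,\Lambda\sum_j|v_{ij}|\,|x_j| . \tag{7}
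$$

Both statements extend to signed $x$, by linearity and the triangle inequality respectively. Now apply (6). A sample uses six copies of (1) and two evaluations of $\Delta\Psi$ per node, which gives the stated cost. ∎

### A.3. Deep Networks

*Proof of Proposition 3.3.* Write $\|X\|=(\mathbb E|X|^2)^{1/2}$. Let $e_\ell=\max_i\|\hat x_i^{(\ell)}-x_i^{(\ell)}\|$ and $\delta=26/\sqrt R\le\varepsilon/(2L)$.

For a vector-valued signal $z$, (6) gives $|(z\star\psi_\ell)(i)|\le\Lambda\sum_j|v_{ij}||z_j|$. This proves $|x_i^{(\ell)}|\le H_\ell$. It also shows that an exact convolution multiplies $e_\ell$ by at most $\rho$.

Condition on the earlier layers. By (7) and Minkowski's inequality across channels, the new sampling error at $i$ has RMS norm at most $\delta\Lambda\sum_j|v_{ij}||\hat x_j^{(\ell)}|$. After removing the conditioning, Minkowski's inequality bounds it by $\delta\rho(H_\ell+e_\ell)$. Hence

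$$
e_{\ell+1}\le\gamma(1+\rho)e_\ell+\gamma\delta\rho\,(H_\ell+e_\ell),
$$

and so

$$
H_{\ell+1}+e_{\ell+1}\le\beta+(1+\delta)\gamma(1+\rho)(H_\ell+e_\ell).
$$

By induction, $H_\ell+e_\ell\le(1+\delta)^\ell H_\ell$. Thus $e_L\le(e^{\varepsilon/2}-1)H_L\le\varepsilon H_L$. The samples and channels of a layer run in parallel, which gives the depth and width. ∎

**Edge attributes.** For bounded edge attributes, append their positive and negative parts, divided by $N$, to $v_{ij}$. The new coordinates are nonnegative, have bounded row sums, and are filtered in one round. Only the constants change.

**Absolute encodings.** We use Hutchinson's diagonal estimator, as do Peltonen et al. (2026). For independent random signs $s_j$, the variable $s_i(M^ks)_i$ has mean $(M^k)_{ii}$ and variance $\sum_{j\ne i}(M^k)_{ij}^2\le1$. Averaging $KR$ probes estimates $P_{ii}$ with RMS error at most $N/\sqrt R\le|P_{ii}|/\sqrt R$. Thus $e_0\le\delta H_0$, and it suffices to replace $L$ by $L+1$ in the choice of $R$.

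### A.4. Summing over Singletons with Few Subsets

Say that $g:2^V\to\mathbb R$ has *influences* $w_j$ if $g(\emptyset)=0$ and $|g(U\cup\{j\})-g(U)|\le w_j$ for all $U$ and $j$.

**Lemma A.2.** *Let $h=\lceil\log_2N\rceil$ and $0<\delta\le1$. There are fixed coefficients $c_q$ and random sets $U_q\subseteq V$, for $q\le Q=O(h^2/\delta^2)$, with the following properties. We call such a list a rule.*

*(i) For every $g$ with influences $w_j$, the sum $\sum_qc_qg(U_q)$ is an unbiased estimate of $\sum_jg(\{j\})$, with RMS error at most $\delta\sum_jw_j$.*

*(ii) For every $j$, $\sum_q|c_q|\Pr(j\in U_q)=2h+1$.*

*Proof.* Add elements of zero influence so that the ground set has size $n=2^h$. Independently for $l=0,\dots,h-1$, choose a uniformly random pair $(X_l,X_l')$ of disjoint sets, each of size $n/2^{l+1}$. Define

$$
\Gamma=g(V)+\sum_{l=0}^{h-1}2^l\big[g(X_l)+g(X_l')-g(X_l\cup X_l')\big].
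$$

Let $m_l$ be the mean of $g$ over sets of size $n/2^l$. Then

$$
\mathbb E\,\Gamma=m_0+\sum_l(2^{l+1}m_{l+1}-2^lm_l)=2^hm_h=\sum_jg(\{j\}).
$$

Write $w(X)=\sum_{j\in X}w_j$ and $S=w(V)$. Both $|g(X_l)|$ and $|g(X_l\cup X_l')-g(X_l')|$ are at most $w(X_l)$. So the $l$-th bracket has absolute value at most $2w(X_l)$, and by symmetry at most $2w(X_l')$. Its square is therefore at most $4w(X_l)w(X_l')$. Since $\sum_jw_j^2\ge S^2/n$,

$$
\mathbb E\,w(X_l)w(X_l')=\frac{(n/2^{l+1})^2}{n(n-1)}\Big(S^2-\sum_jw_j^2\Big)\le4^{-l-1}S^2 .
$$

Each level thus contributes at most $S^2$ to the variance, and $\operatorname{Var}\Gamma\le hS^2$. Averaging $\lceil h/\delta^2\rceil$ independent copies proves (i).

For (ii), the set $V$ contributes $1$. Level $l$ contributes $2^l(2^{-l-1}+2^{-l-1}+2^{-l})=2$. Averaging copies preserves the total. ∎

*Proof of Proposition 4.2.* Apply the lemma to $g(U)=\Phi_i(U)-\Phi_i(\emptyset)$ and add $N\Phi_i(\emptyset)$. The sets do not depend on $g$, so the same $Q+1$ passes serve all nodes. ∎

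### A.5. Programs

Let $T$ have order $s+1$. Choose any one position to be *free*, and assign vectors $x=(x_1,\dots,x_s)$, called *probes*, to the other positions. Writing the free index first, define

$$
T[x](i)=\sum_{j_1,\dots,j_s}T(i,j_1,\dots,j_s)\prod_{b=1}^sx_b(j_b).
$$

In this subsection, $|x|$ denotes the entrywise absolute values of the probes. Note that $|T[x]|\le W[|x|]$ entrywise.

**Lemma A.3.** *For each tensor $T$ of a program, with majorant $W$, there is a constant $C_T$ with the following property. Given any free position, any probes and $0<\varepsilon\le\frac12$, one can compute a random vector $\hat t$ with*

$$
\mathbb E\,\big|\hat t(i)-T[x](i)\big|\le\varepsilon\,W[|x|](i)\quad\text{for all }i,
$$

*in time $O((N+|E|)(\log N/\varepsilon)^{C_T})$.*

*Proof.* We use induction on the program. Every recursive call uses fresh randomness.

**Input.** Compute the result exactly. It is an input vector, a global sum, or a sparse matrix–vector product.

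**Rearrange.** A permutation relabels positions. An average supplies the constant probe $1/N$.

**Glue.** Put $\eta=\varepsilon/3$. If the shared index $c$ is free, estimate the contractions of the two factors independently with accuracy $\eta$, and multiply. The expected error is at most $\eta+\eta(1+\eta)\le\varepsilon$ times the contracted majorant.

Otherwise, by symmetry, suppose the free index belongs to $\mathbf a$ in $T(\mathbf a,c)T'(c,\mathbf b)$. Let $u(c)$ be the contraction of $T'$ over $\mathbf b$, and let $\bar u(c)$ be the corresponding contracted majorant. Compute $\hat u$ with $\mathbb E|\hat u-u|\le\eta\bar u$ entrywise. Then $\mathbb E|\hat u|\le(1+\eta)\bar u$.

Now call $T$ with accuracy $\eta$ and the probe $x_c\odot\hat u$ at position $c$. By linearity in this probe, replacing $u$ by $\hat u$ costs at most $\eta$ times the contracted majorant in expectation. The call itself costs at most $\eta(1+\eta)$ times it.

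**Mask.** For independent random signs $\sigma_j$, we have $\mathbb E\,\sigma_{i_1}\sigma_{i_2}=\mathbf 1\{i_1=i_2\}$. For fixed $\sigma$, a contraction of $\sigma_{i_1}\sigma_{i_2}T$ is a contraction of $T$, with the signs absorbed into the probes or the output. Its absolute value is at most $W[|x|](i)$. Average $\lceil4/\varepsilon^2\rceil$ independent draws, each computed with accuracy $\varepsilon/2$. Sampling and computation each contribute expected error at most $\frac\varepsilon2W[|x|](i)$.

**Apply.** Let $T=f(T_1,\dots,T_d)$. If $s=0$, estimate each $T_c$ with accuracy $\varepsilon$ and apply $f$.

Let $s\ge1$. Split every probe into its positive and negative parts. By multilinearity, the error allowances of the $2^s$ resulting problems add up to $\varepsilon W[|x|]$. We may therefore assume that all probes are nonnegative.

Fix $i$ and put

$$
u(j_1,\dots,j_s)=\big(T_c(i,j_1,\dots,j_s)\big)_{c\le d}\,\prod_bx_b(j_b)\in\mathbb R^d,\qquad\omega=W[x](i).
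$$

Homogeneity of $f$ and the definition of $W$ give

$$
T[x](i)=\sum_{\mathbf j}f(u(\mathbf j)),\qquad\Lambda\sum_{\mathbf j}\|u(\mathbf j)\|_1\le\omega .
$$

A set in place of an argument of $u$ will mean summation over that set. Let $\kappa=2h+1$. Draw $s$ independent rules $(c_q,U_q^b)$, $b=1,\dots,s$, from Lemma A.2 with $\delta=\varepsilon/(2s\kappa^s)$. For $0\le b\le s$, define

$$
\Gamma_b=\sum_{q_1,\dots,q_b}c_{q_1}\cdots c_{q_b}\sum_{j_{b+1},\dots,j_s}f\big(u(U^1_{q_1},\dots,U^b_{q_b},j_{b+1},\dots,j_s)\big).
$$

Thus $\Gamma_0=T[x](i)$.

To compare $\Gamma_b$ with $\Gamma_{b-1}$, condition on the first $b-1$ rules, and fix $q_1,\dots,q_{b-1}$ and $j_{b+1},\dots,j_s$. The set function

$$
U\mapsto f\big(u(U^1_{q_1},\dots,U^{b-1}_{q_{b-1}},U,j_{b+1},\dots,j_s)\big)
$$

vanishes on the empty set. The influence of $j_b$ is at most

$$
\Lambda\sum_{j_1\in U^1_{q_1}}\cdots\sum_{j_{b-1}\in U^{b-1}_{q_{b-1}}}\|u(j_1,\dots,j_s)\|_1 .
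$$

Apply Lemma A.2(i), and sum over the fixed indices with weights $|c_{q_1}\cdots c_{q_{b-1}}|$. Then take expectations over the earlier rules, using their independence and Lemma A.2(ii). This gives

$$
\mathbb E|\Gamma_b-\Gamma_{b-1}|\le\delta\kappa^{b-1}\omega .
$$

Summing over $b$ yields $\mathbb E|\Gamma_s-\Gamma_0|\le\varepsilon\omega/2$.

It remains to compute $\Gamma_s$. The $c$-th coordinate of $u(U^1_{q_1},\dots,U^s_{q_s})$ is

$$
T_c\big[x_1\odot\mathbf 1_{U^1_{q_1}},\dots,x_s\odot\mathbf 1_{U^s_{q_s}}\big](i).
$$

These probes do not depend on $i$, so one recursive call estimates this coordinate at all nodes. Use accuracy $\eta=\varepsilon/(2\kappa^s)$. By the Lipschitz bound and Lemma A.2(ii), the additional expected error is at most

$$
\eta\,\Lambda\sum_c\mathbb E\sum_{q_1,\dots,q_s}|c_{q_1}\cdots c_{q_s}|\;W_c\big[x_1\odot\mathbf 1_{U^1_{q_1}},\dots,x_s\odot\mathbf 1_{U^s_{q_s}}\big](i)=\eta\kappa^s\omega=\frac{\varepsilon\omega}2 .
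$$

**Cost.** Each operation makes $\mathrm{poly}(\log N/\varepsilon)$ recursive calls with accuracy at least $\varepsilon/\mathrm{polylog}\,N$. It does $O(N)$ further work per call. The program is fixed, so the stated time bound follows by induction. ∎

*Proof of Theorem 3.4.* Apply Lemma A.3 to $y$ with accuracy $\varepsilon/4$. By Markov's inequality, each coordinate has error at most $\varepsilon w_i$ with probability at least $3/4$. The coordinatewise median of $O(\log N)$ independent runs fails at a given node with probability at most $N^{-2}$. A union bound covers all nodes.

Only input matrices cause communication, and each contraction of one takes a single round. All recursive calls run in parallel, except for the two successive calls in a gluing. The depth therefore depends only on the program. The random sets and signs do not depend on the edges or attributes, and are supplied as node features.

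For normalized inputs, we claim that every majorant has bounded mean over all indices but one, uniformly in the position and value of the remaining index. This holds for inputs. Rearranging and masking preserve the bound. Gluing multiplies the two bounds, as one sees by first averaging over the unshared indices of a factor that has no free unshared index. Applying $f$ adds the bounds and multiplies by $\Lambda$. The claim follows by induction, and for the output it says that $w$ is bounded. ∎

### A.6. The Converse for Spectral Filters

*Proof of Proposition 4.1.* By (3) and (6), $\Pr(|Z_i|>T)\le2(K+1)/T$ on every graph. Choose $T$ with $4(K+1)\|\varphi\|_\infty/T\le\varepsilon/2$.

Take a continuous periodic function that agrees with $\varphi$ on the ball of radius $T$ and is bounded by $\|\varphi\|_\infty$. Approximate it uniformly to within $\varepsilon/2$ by a real trigonometric polynomial $q$. Then $|\mathbb E\varphi(Z_i)-\mathbb Eq(Z_i)|\le\varepsilon$.

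For a frequency $\omega=(\omega_0,\omega')$, let $\psi_\omega(p)=|\omega_0+\langle\omega',p\rangle|$, which is admissible. The variable $\langle\omega,Z_i\rangle$ is a centered Cauchy variable of scale $(x\star\psi_\omega)(i)$. Its sine has mean zero, and its cosine has mean $e^{-(x\star\psi_\omega)(i)}$. Hence $\mathbb Eq(Z_i)$ has the required form. ∎

### A.7. Softmax Is Hard

We use two published results.

- **Orthogonal vectors** (Williams, 2005). Under SETH, for every $\delta>0$ there is $c$ such that no randomized $O(n^{2-\delta})$-time algorithm decides whether two sets $\mathcal A,\mathcal B$ of $n$ vectors in $\{0,1\}^D$, $D=\lceil c\log n\rceil$, contain $a\in\mathcal A$ and $b\in\mathcal B$ with $a\cdot b=0$.
- **Disjointness** (Kalyanasundaram and Schnitger, 1992). Deciding with bounded error whether two subsets of an $n$-element universe intersect requires $\Omega(n)$ bits of communication, even with shared randomness.

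**The graph.** Take node sets $\mathcal A$ and $\mathcal B$, and *coordinate nodes* $\mathcal C=[D]\times\{0,1\}$. Join each $a\in\mathcal A$ to $S_a=\{(t,a_t):t\in[D]\}$. Join each $b\in\mathcal B$ to a set $S_b\subseteq\mathcal C$, chosen as follows.

- For orthogonal vectors, $S_b=\{(t,0):t\in[D]\}\cup\{(t,1):b_t=0\}$. Then $S_a\subseteq S_b$ exactly when $a\cdot b=0$.
- For disjointness over the universe $\{0,1\}^D$, with $n=2^D$, let $S_b=\{(t,b_t):t\in[D]\}$. Then $S_a\subseteq S_b$ exactly when $a=b$.

Add a disjoint path to bring the number of nodes to $N$. For $a\in\mathcal A$,

$$
P^{(2)}_{aj}=\frac ND\sum_{c\in S_a,\ c\sim j}\frac1{d_c}. \tag{8}
$$

**The simulation.** Alice simulates the nodes of $\mathcal A$, Bob simulates those of $\mathcal B$, and both simulate the remaining nodes. They first exchange their set sizes and their contributions to the degrees in $\mathcal C$. For each message scalar, they exchange partial sums for the $2D$ coordinate nodes and the virtual node. A partial sum needs at most $\lceil\log_2N\rceil$ extra bits. An MPNN of capacity $\chi$ thus gives a protocol with $O(D\chi)$ bits.

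*Proof of Proposition 4.3.* Let $x=\mathbf 1_{\mathcal B}$. Choose $N=\Theta(nD\log(nD))$ large enough that $N/(2nD)\ge\ln(10N)$. The graph has $O(N)$ edges.

By (8), the score $P^{(2)}_{aj}$ is maximal exactly when $j$ is adjacent to all of $S_a$. The maximizers are $a$ itself and the nodes $b\in\mathcal B$ with $S_a\subseteq S_b$. Let $t$ be the number of such $b$.

Since $d_c\le2n$, every other score is smaller by at least $N/(2nD)$. All other nodes together therefore have at most one tenth of the softmax weight of one maximizer. It follows that

$$
y_a\le0.1\ \text{ if }t=0,\qquad y_a\ge\frac{t}{t+1.1}>0.47\ \text{ if }t\ge1 .
$$

An estimate with error $1/6$ separates these cases. Medians of $O(\log N)$ runs do so for all $a$ simultaneously.

For orthogonal vectors, $N=O(n\log^2n)$, which gives the time bound. For disjointness, the simulation gives $D\chi\log N=\Omega(n)$. Since $D=\Theta(\log N)$ and $n=\Theta(N/\log^2N)$, we obtain $\chi=\Omega(N/\log^4N)$. ∎

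### A.8. The Cost of Accuracy

*Proof of Proposition 4.4(a).* Use the orthogonal-vectors graph and put $m=2n$. For each node in $\mathcal A\cup\mathcal B$, add a node adjacent to the complementary subset of $\mathcal C$. Every coordinate node now has degree $m$. Pad to $N=\lfloor3m(1+1/D)\rfloor$ nodes, which is possible once $m\ge2D$. There are $O(N\log N)$ edges. Let $x=\mathbf 1_{\mathcal B}$.

By (8), $P^{(2)}_{ab}=N|S_a\cap S_b|/(mD)$. If $S_a\not\subseteq S_b$, this is at most $3(1-D^{-2})<3$. Otherwise, it is at least $3+3/D-1/m\ge3+2/D$.

Thus $(x\star\psi)(a)$ is zero if $a$ has no orthogonal partner, and at least $2/(DN)$ otherwise. For large $n$, error $1/(N\log^2N)$ separates the two cases. ∎

*Proof of Proposition 4.4(b).* Let $D=4q+2$ with $q\ge1$, and let $n=2^D$. Use the disjointness graph with both sides equal to the whole cube, now written $\{\pm1\}^D$. Every coordinate node has degree $n$. Pad to $N=6n$, so that (8) becomes $P^{(2)}_{ab}=3+3\langle a,b\rangle/D$.

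Give Bob a uniformly random $x\in\{\pm1\}^{\mathcal B}$, and set the signal to zero elsewhere. The outputs on Alice's side are

$$
y_a=\frac1{2nD}\sum_bf(a\odot b)\,x_b,\qquad f(z)=\mathrm{ReLU}\Big(\sum_tz_t\Big).
$$

**A large eigenspace.** The character $\prod_{t\in I}z_t$ is an eigenvector of $x\mapsto y$ with eigenvalue $\hat f(I)/(2D)$. Take $|I|=2q+2$. For every even integer $s$,

$$
\mathbb E_{z_1,z_2}\big[z_1z_2\,\mathrm{ReLU}(z_1+z_2+s)\big]=\tfrac12\mathbf 1\{s=0\}.
$$

Apply this to two coordinates in $I$. What remains is a character of degree $2q$, summed over the balanced vectors in $\{\pm1\}^{4q}$. That sum is the coefficient of $u^{2q}$ in $(1-u)^{2q}(1+u)^{2q}$, namely $(-1)^q\binom{2q}{q}$. Hence

$$
|\hat f(I)|=2^{-4q-1}\binom{2q}{q}\ge\frac{2^{-2q-1}}{2q+1}=\frac2{D\sqrt n}.
$$

These characters share an eigenvalue $\lambda$ with $|\lambda|\ge1/(D^2\sqrt n)$. Let $\Pi$ be the orthogonal projection onto their span. Its rank is

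$$
p=\binom D{D/2+1}\ge\frac{nD}{(D+1)(D+2)}\ge\frac n{2D}.
$$

**Information.** Choose the largest $q$ with $\varepsilon^2\le1/(8nD^5)$. For small $\varepsilon$, this gives $D=\Theta(\log(1/\varepsilon))$, $n=\Theta(\varepsilon^{-2}/D^5)$ and $N\le\varepsilon^{-2}$. From her estimates $\hat y$, Alice forms $z=\Pi\hat y/\lambda$, which satisfies

$$
\mathbb E|z-\Pi x|^2\le\frac{n\varepsilon^2}{\lambda^2}\le\frac n{8D}\le\frac p4 .
$$

Let $\mathcal T$ consist of the transcript and all randomness, which we may take to be shared. Let $\mu=\mathbb E[x\mid\mathcal T]$. Since $z$ is determined by $\mathcal T$,

$$
\mathbb E|z-\Pi x|^2\ge\mathbb E|\Pi x|^2-\mathbb E|\Pi\mu|^2\ge p-\mathbb E|\mu|^2 .
$$

Thus $\mathbb E|\mu|^2\ge3p/4$. Independence of the $x_b$ and Pinsker's inequality give, in nats,

$$
I(x;\mathcal T)\ge\sum_bI(x_b;\mathcal T)\ge\tfrac12\,\mathbb E|\mu|^2\ge\frac{3n}{16D}.
$$

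The randomness is independent of $x$, and the transcript has $O(D\chi)$ bits. Therefore $\chi=\Omega(n/D^2)=\Omega(\varepsilon^{-2}/\log^7(1/\varepsilon))$. ∎
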